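# A short proof of consistent covariate selection for semiparametric hazard function regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bunea and McKeague proved that a penalized full likelihood consistently selects the covariates in the parametric part of a semiparametric hazard function model. We give a short proof of their theorem from first principles. Evaluating each subject's likelihood at one random time leads to a bound on a single expectation, and this bound excludes underfitting and overfitting together. No entropy calculation, chaining, exponential inequality or martingale theory is needed. The proof allows any positive penalty constant and any bi-Lipschitz link, and it dispenses with one of the original identifiability conditions. A separate example settles how the smoothness condition must be read at its endpoint.

*Key words and phrases.* Censored data, contraction principle, model selection, penalized likelihood, survival analysis.

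## 1 Introduction

A covariate selection rule is consistent if it retains exactly the relevant covariates with probability tending to one. When the model contains an unknown function, the rule must achieve this despite the bias and the random error incurred in fitting that function. Controlling the random error is usually the hard part of the proof.

We consider this problem for the conditional hazard function
$$
h(t,x,z)=\psi\big(\beta^Tx+f(t)^Tz\big),\qquad x\in\mathbb R^q,\ z\in\mathbb R^p. \tag{1.1}
$$
The link $\psi$ is given, whereas the vector $\beta$ and the function $f$ are not. The target is $I_0=\{j:\beta_j\neq0\}$. Special cases include the Cox (1972) model and the additive risk model of McKeague and Sasieni (1994).

Under proportional hazards, selection can be based on the partial likelihood; see Tibshirani (1997), Fan and Li (2002) and Du et al. (2010). For (1.1), Bunea and McKeague (2005), henceforth BM, penalized the full likelihood over histogram sieves, extending the least squares method of Bunea (2004). Their main result, Theorem 2, states that the selected set is consistent. They exclude underfitting by means of Theorem 8 of Barron et al. (1999), and overfitting by means of Theorem 5 of Birgé and Massart (1998). Both results rest on chaining and exponential inequalities, and BM check the hypotheses using martingale integrals and Hellinger processes. We know of no later proof of their theorem.

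Our argument has two parts. First, we write a subject's log-likelihood as the conditional mean of a Lipschitz function of one value of the linear predictor. This reduces the random error to a second moment calculation. Second, we keep the penalty of the selected model in the resulting risk bound, which then bounds the probability of a wrong selection directly.

The individual devices are known. Symmetrization and contraction with a non-random quadratic term inside the supremum appear in Lecué and Rigollet (2014). Liang et al. (2015) evaluate such "offset" suprema over linear classes by completing the square. The contraction principle is due to Ledoux and Talagrand (1991), and we use its one-coordinate form, as in Meir and Zhang (2003). Sampling a uniform time is a standard way to compute point process likelihoods (e.g., Mei and Eisner, 2017), and retaining the penalty is familiar from the lasso (Bühlmann and van de Geer, 2011). Our contribution is to combine these devices for the censored likelihood. We prove each in the form needed.

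Section 2 describes the procedure and derives consistency from a risk bound, which is proved in Section 4.1. These two parts make up the whole proof. Section 3 gives an example concerning the smoothness condition. The rest of Section 4 recovers the convergence rates of BM and verifies the example.

## 2 Covariate selection

We recall the setting and the estimator of BM, record two deterministic inequalities, and then prove consistency.

### 2.1 Preliminaries

Let the survival time $T$ have conditional hazard (1.1) on $[0,\tau]$, and let the censoring time $C$ be independent of $T$ given $(X,Z)$. Since follow-up ends at $\tau$, the data are $n$ independent copies of $(V,\delta,X,Z)$, where
$$
V=\min(T,C,\tau),\qquad \delta=1\{T\le\min(C,\tau)\}.
$$
Write $r(t,x,z)=\beta^Tx+f(t)^Tz$. Functions of $(t,x,z)$ are considered on $[0,\tau]\times\mathcal X$, where $\mathcal X$ is the range of the covariates. We write $\|\cdot\|$ for the norm in $L^2(\nu)$, where $\nu$ is the product of Lebesgue measure on $[0,\tau]$ and the law of $(X,Z)$. Both Euclidean norm and cardinality are denoted by $|\cdot|$. The link is positive and strictly increasing on a known interval $[a,b]$.

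**CONDITIONS**

- **(A1)** $a\le r\le b$.
- **(A2)** On $[a,b]$, the link $\psi$ is Lipschitz and has a Lipschitz inverse.
- **(A3)** $P(C\ge\tau\mid X,Z)\ge c_0$ for some $c_0>0$.
- **(A4)** $\operatorname{Var}(v^TX\mid Z=z)>0$ for all $v\ne0$ and all $z$.
- **(A5)** $\operatorname{Var}(v^TZ\mid X=x)>0$ for all $v\ne0$ and all $x$.
- **(A6)** For some $1/2<\alpha\le1$ and $B<\infty$,
$$\int_0^{\tau-s}|f(t+s)-f(t)|^2\,dt\le B^2s^{2\alpha},\qquad 0<s<\tau.$$
- **(A7)** $\mathcal X$ is bounded.

These are the conditions of BM, with their Besov condition $f_j\in B^\alpha_\infty(L^2)$ written out in A6. For $\alpha<1$ this is the standard definition. At $\alpha=1$, first and second differences define different spaces. First differences give the histogram approximation rate used in BM's proof, and Section 3 shows that their theorem would be false with second differences. Condition A5 is needed only for estimating $f$.

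### 2.2 Sieves and selection criterion

Divide $[0,\tau]$ into $N_n$ bins of length $\Delta=\tau/N_n$, where $N_n$ is $n^{1/(2\alpha+1)}$ rounded up or down. For $I\subseteq\{1,\dots,q\}$, let $\bar S_I$ be the linear space of functions
$$
u(t,x,z)=\beta_u^Tx+f_u(t)^Tz
$$
with $\beta_u$ vanishing outside $I$ and $f_u$ constant on each bin. The sieve is $S_I=\{u\in\bar S_I:a\le u\le b\}$. The contrast is the negative log-likelihood divided by $n$:
$$
\gamma_n(u)=\frac1n\sum_{i=1}^n\Big\{\int_0^{V_i}\psi(u(t,X_i,Z_i))\,dt-\delta_i\log\psi(u(V_i,X_i,Z_i))\Big\}.
$$
Let $(\hat I,\hat r)$ be any measurable minimizer of $\gamma_n(u)+\operatorname{pen}(I)$ over all $I$ and $u\in S_I$, where
$$
\operatorname{pen}(I)=\lambda_n(|I|+1),\qquad\lambda_n>0.
$$
Denote the coefficients of $\hat r$ by $\hat\beta$ and $\hat f$. The choice of BM is
$$
\lambda_n=C_0\,pN_n\log n/n,\qquad C_0>0. \tag{2.1}
$$

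Our first inequality bounds the bias. Let $\pi$ denote averaging in $t$ over each bin. Averaging preserves A1, so $\pi r\in S_{I_0}$. Expressing the variance on each bin $J$ through pairwise differences, we obtain from A6
$$
\int_0^\tau|f-\pi f|^2dt=\frac1\Delta\sum_J\iint_{t<t'\text{ in }J}|f(t')-f(t)|^2\,dt\,dt'\le\frac1\Delta\int_0^\Delta B^2s^{2\alpha}ds\le B^2\Delta^{2\alpha}.
$$
Hence
$$
\|\pi r-r\|^2\le E|Z|^2\,B^2\Delta^{2\alpha}=O(N_n/n). \tag{2.2}
$$

The second shows that $f_u$ cannot compensate for an error in $\beta_u$. For each $t$, the mean square of $(u-r)(t,X,Z)$ is at least its expected conditional variance given $Z$. The latter equals $(\beta_u-\beta)^T\Sigma(\beta_u-\beta)$, where $\Sigma=E\operatorname{Var}(X\mid Z)$ is positive definite by A4. Thus, with $\kappa=\tau\lambda_{\min}(\Sigma)>0$,
$$
\|u-r\|^2\ge\kappa|\beta_u-\beta|^2\qquad\text{for all }I\text{ and }u\in\bar S_I. \tag{2.3}
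$$

### 2.3 Consistency of the selection

A superfluous covariate costs $\lambda_n$ in penalty. By (2.3), an omitted covariate costs a fixed amount in squared error. We therefore bound the sum of these two costs. It is essential that the penalty has the same coefficient on both sides of the bound. Put $d_n=q+pN_n+1$.

**Theorem 1** *Assume A1–A3 and A7. There are positive constants $c_1,c_2,c_3$, depending only on $\psi,a,b,\tau$ and $c_0$, such that for every $n$, every $I$ and every $u\in S_I$,*
$$
E\big\{c_1\|\hat r-r\|^2+\operatorname{pen}(\hat I)\big\}\le c_2\|u-r\|^2+\operatorname{pen}(I)+c_3\,d_n/n .
$$

The proof is in Section 4.1. Under A6, take $I=I_0$ and $u=\pi r$, and use (2.2). This gives a constant $c_4$ such that
$$
ED_n\le c_4N_n/n,\qquad\text{where } D_n=c_1\|\hat r-r\|^2+\lambda_n\big(|\hat I|-|I_0|\big). \tag{2.4}
$$

The rates and the oracle inequality of BM are by-products, which we do not need for consistency. Let $r_I$ be the orthogonal projection of $r$ onto $\bar S_I$.

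**Corollary 1** *Assume A1–A7 and (2.1).*

1. *Both $|\hat\beta-\beta|^2$ and $\int_0^\tau|\hat f-f|^2dt$ are $O_P(n^{-2\alpha/(2\alpha+1)}\log n)$, uniformly over $(\beta,f)$ satisfying A1 and A6 with a given $B$.*
2. *For each $(\beta,f)$ there is a constant $C_1$ such that $E\|\hat r-r\|^2\le C_1\min_I\{\|r-r_I\|^2+\operatorname{pen}(I)\}$ for all $n\ge2$.*

We now prove the main result.

**Theorem 2** *Assume A1–A4, A6 and A7. If $\lambda_n\to0$ and $n\lambda_n/N_n\to\infty$, then $P(\hat I\ne I_0)\to0$. In particular, this holds for the penalty (2.1) with any $C_0>0$.*

**Proof** Take $n$ so large that $(q+1)\lambda_n\le c_1\kappa\beta_j^2$ for all $j\in I_0$. We claim that
$$
D_n\ge\lambda_n1\{\hat I\ne I_0\}.
$$
If $\hat I\supseteq I_0$, this is immediate from the definition of $D_n$. Otherwise $\hat\beta_j=0$ for some $j\in I_0$, and (2.3) gives $D_n\ge c_1\kappa\beta_j^2-q\lambda_n\ge\lambda_n$. Taking expectations and using (2.4),
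$$
P(\hat I\ne I_0)\le\frac{c_4N_n}{n\lambda_n}\to0. \qquad\blacksquare
$$

Since A5 is not used, the theorem covers $Z\equiv1$ and hence the Cox model. For (2.1) our bound is of order $1/\log n$. The exponential inequality used by BM gives faster decay for the probability of overfitting, but their theorem asserts no rate.

## 3 Example

At $\alpha=1$ the Besov space is customarily defined by second differences (DeVore and Lorentz, 1993):
$$
\int_0^{\tau-2s}|f(t+2s)-2f(t+s)+f(t)|^2\,dt=O(s^2). \tag{3.1}
$$
This is weaker than A6. The following result, verified in Section 4.3, shows that the theorem of BM cannot be read in this way. It plays no part in the proof of Theorem 2.

**Proposition 1** *Take $\alpha=1$ and the penalty (2.1), with any $C_0>0$. There is a model satisfying A1–A5, A7 and (3.1) for which $P(\hat I\neq I_0)\to1$ along a subsequence.*

## 4 Proofs

Let $y(t,x,z)=P(V\ge t\mid X=x,Z=z)$. Conditional independence, A1 and A3 give $y_0\le y\le1$ on $[0,\tau]$, where $y_0=c_0e^{-\tau\psi(b)}$. For bounded measurable $g$,
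$$
E\int_0^Vg(t,X,Z)\,dt=\int gy\,d\nu,\qquad E\{\delta\,g(V,X,Z)\}=\int ghy\,d\nu. \tag{4.1}
$$
The first identity is Fubini's theorem. The second holds because, given $(X,Z)$, the time $T$ is independent of $C$ and has density $h(t,X,Z)P(T\ge t\mid X,Z)$.

Put $S=S_{\{1,\dots,q\}}\cup\{r\}$. This set contains every sieve, and its linear span has dimension at most $d_n$. All processes below are continuous on $S$ in the supremum norm, so their suprema can be taken over a countable set.

### 4.1 Proof of Theorem 1

Lemma 1 treats the mean $K(u)=E\{\gamma_n(u)-\gamma_n(r)\}$, and Lemma 2 treats the deviation from it.

**Lemma 1** *For $u\in S$,*
$$
\frac{y_0}{2\psi(b)}\|\psi(u)-h\|^2\le K(u)\le\frac1{2\psi(a)}\|\psi(u)-h\|^2 .
$$
*Hence, by A2, there are $c_1,c_2>0$ with $2c_1\|u-r\|^2\le K(u)\le c_2\|u-r\|^2$.*

**Proof** By (4.1),
$$
K(u)=\int\Big\{\psi(u)-h-h\log\frac{\psi(u)}h\Big\}y\,d\nu=\int\Big\{\int_h^{\psi(u)}\frac{s-h}s\,ds\Big\}y\,d\nu .
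$$
Now use $\psi(a)\le s\le\psi(b)$ in the denominator, and $y_0\le y\le 1$. ∎

Let $L$ be a common Lipschitz constant of $\psi$ and $\log\psi$ on $[a,b]$, and put $\sigma^2=L^2(1+\tau)(1+\psi(b))$.

**Lemma 2** *For $c>0$, let*
$$
R_n(c)=\sup_{u\in S}\big\{K(u)-[\gamma_n(u)-\gamma_n(r)]-c\|u-r\|^2\big\}.
$$
*Then $ER_n(c)\le\sigma^2d_n/(cn)$.*

**Proof** 1. *One evaluation per subject.* Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1+\tau]$, independent of the data. Define an indicator, a point and an $L$-Lipschitz function by
$$
(\omega_i,W_i,\varphi_i)=
\begin{cases}
\big(1\{U_i\le V_i\},\ (U_i,X_i,Z_i),\ \psi\big)&\text{if }U_i\le\tau,\\
\big(\delta_i,\ (V_i,X_i,Z_i),\ -\log\psi\big)&\text{if }U_i>\tau.
\end{cases}
$$
Set
$$
G_i(u)=(1+\tau)\,\omega_i\{\varphi_i(u(W_i))-\varphi_i(r(W_i))\},\qquad\Lambda_i(g)=(1+\tau)L\,\omega_i\,g(W_i).
$$
Integrating over the $U_i$ shows that $\gamma_n(u)-\gamma_n(r)$ is the conditional mean of $n^{-1}\sum_iG_i(u)$ given the data. The functional $\Lambda_i$ is linear, and the Lipschitz property and (4.1) give
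$$
|G_i(u)-G_i(v)|\le|\Lambda_i(u-v)|,\qquad E\Lambda_i(g)^2=(1+\tau)L^2\!\int g^2(1+h)y\,d\nu\le\sigma^2\|g\|^2. \tag{4.2}
$$

2. *Symmetrization.* Let $G_i'$ be independent copies of the $G_i$, so that $EG_i'(u)=K(u)$. Let $\varepsilon_i$ be independent fair signs, independent of everything else. Then
$$
\begin{aligned}
ER_n(c)&\le E\sup_{u}\Big\{\frac1n\sum_i\big(G_i'(u)-G_i(u)\big)-c\|u-r\|^2\Big\}\\
&=E\sup_{u}\Big\{\frac1n\sum_i\varepsilon_i\big(G_i'(u)-G_i(u)\big)-c\|u-r\|^2\Big\}\\
&\le E\sup_{u}\Big\{\frac2n\sum_i\varepsilon_iG_i(u)-c\|u-r\|^2\Big\}.
\end{aligned}
$$
The first line is Jensen's inequality given the data. The second holds because $G_i$ and $G_i'$ may be interchanged. For the third, split the supremum in two, giving half of the quadratic term to each part.

3. *Contraction.* For bounded functions $A$ and $G$ on $S$ and a fair sign $\varepsilon$, symmetry in $u$ and $v$ gives
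$$
E_\varepsilon\sup_u\{A(u)+\varepsilon G(u)\}=\tfrac12\sup_{u,v}\{A(u)+A(v)+|G(u)-G(v)|\}.
$$
The right side cannot decrease when the absolute increments of $G$ are enlarged. Apply this to each $\varepsilon_i$ in turn, conditionally on all other variables. By (4.2) we may replace $G_i(u)$ by $\Lambda_i(u-r)$, so
$$
ER_n(c)\le E\sup_{u}\big\{2\xi(u-r)-c\|u-r\|^2\big\},\qquad\text{where }\xi=\frac1n\sum_i\varepsilon_i\Lambda_i .
$$

4. *Completing the square.* By (4.2), the linear functional $\xi$ vanishes almost surely on the finite-dimensional space of $\nu$-null functions in the span of $S$. We may therefore expand $u-r=\sum_{k\le d}\theta_ke_k$ in an orthonormal basis of that span, with $d\le d_n$. Then
$$
2\xi(u-r)-c\|u-r\|^2=\sum_k\{2\theta_k\xi(e_k)-c\theta_k^2\}\le\frac1c\sum_k\xi(e_k)^2 .
$$
Finally, $E\xi(e_k)^2=n^{-1}E\Lambda_1(e_k)^2\le\sigma^2/n$. ∎

**Proof of Theorem 1** Use in turn Lemma 1, the definition of $R_n$ and the definition of $(\hat I,\hat r)$:
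$$
\begin{aligned}
c_1\|\hat r-r\|^2+\operatorname{pen}(\hat I)&\le K(\hat r)-c_1\|\hat r-r\|^2+\operatorname{pen}(\hat I)\\
&\le\gamma_n(\hat r)-\gamma_n(r)+\operatorname{pen}(\hat I)+R_n(c_1)\\
&\le\gamma_n(u)-\gamma_n(r)+\operatorname{pen}(I)+R_n(c_1).
\end{aligned}
$$
Take expectations and apply Lemmas 1 and 2, with $c_3=\sigma^2/c_1$. ∎

The proof of Theorem 2 is now complete.

### 4.2 Proof of Corollary 1

1. By (2.4),
$$
c_1E\|\hat r-r\|^2\le c_4N_n/n+q\lambda_n=O(n^{-2\alpha/(2\alpha+1)}\log n),
$$
and the constants involve $(\beta,f)$ only through $B$. The rate for $\hat\beta$ follows from (2.3). The matrix $EZZ^T$ is positive definite by A5, and the rate for $\hat f$ follows from
$$
\lambda_{\min}(EZZ^T)\int_0^\tau|\hat f-f|^2dt\le\|(\hat f-f)^Tz\|^2\le2\|\hat r-r\|^2+2\tau E|X|^2\,|\hat\beta-\beta|^2 .
$$

2. If $I\supseteq I_0$, then $\pi r\in S_I$ and $r-\pi r$ is orthogonal to $\bar S_I$, so $r_I=\pi r$. Theorem 1 with $u=r_I$ gives the required bound, because $d_n/n=O(\lambda_n)$. For any other $I$, (2.3) gives $\|r-r_I\|^2\ge\kappa\min_{j\in I_0}\beta_j^2$. Since $\|\hat r-r\|^2\le\tau(b-a)^2$, it suffices to enlarge $C_1$. ∎

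### 4.3 Proof of Proposition 1

Take $p=q=\tau=1$, $[a,b]=[-2,2]$, $\beta=0$ and $C\equiv1$. Let $Z$ and $X$ be independent and uniform on $\{-1,1\}$ and $\{1,1+\eta\}$ respectively, where $1/\eta\ge4$ is an integer chosen below. The link is $\psi=\eta+\eta^2\chi$, where $\chi(0)=0$ and $\chi$ has slopes between $1/2$ and $3/2$. We construct $f$ and $\chi$ so that the irrelevant covariate $X$ removes a substantial part of the bias. Constants in $O(\cdot)$ are absolute.

1. *The function $f$.* Regard $t\in[0,1]$ as uniform. Let $M_k(t)$ be a walk started at zero which, at step $k$, either rests or moves by $+1$ or $-1$ according as the $k$th binary digit of $t$ is $0$ or $1$. Whether it rests depends only on earlier digits. Let $H\ge1$ be a power of two, chosen below, and let the walk rest for the first $\log_2(2H)$ steps. Put
$$
F_k(t)=1+H\int_0^tM_k(s)\,ds,\qquad f=\lim_kF_k .
$$
On each dyadic interval of length $2^{1-k}$, the function $F_k-F_{k-1}$ is zero or a tent of height $H2^{-k}$. Hence $0\le f-F_k\le H2^{-k}$ and $1\le f\le3/2$. The second difference of $F_k-F_{k-1}$ with step $s$ is at most $2H\min(s,2^{-k})$ in absolute value, and it vanishes outside a set of measure $2^{k+1}s$. Its $L^2$ norm is thus $O(H\min(2^{k/2}s^{3/2},2^{-k}))$. Summing over $k$ proves (3.1).

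The walk proceeds in stages, indexed by increasing powers of two $m$. With $l=m^2/\eta$, stage $m$ has four phases:

- up to step $l$, move until $0$ or $\pm m$ is reached;
- rest until step $2l$;
- up to step $3l$, move until $\pm m$ is reached;
- rest until step $4l$.

By recurrence, each $m$ can be chosen so large that the previous stage ends before step $l$ and $P(M_l=0)\ge1-\eta$. From zero, the mean exit time from $(-m,m)$ is $m^2$. By Markov's inequality, the event $\{M_l=0,\ |M_{3l}|=m\}$ therefore has probability at least $1-2\eta$.

Put $N=2^{4l}$, $n=N^3$, $F=F_{4l}$ and $\rho=Hm/N$, so that $N_n=N$ and $|f-F|\le\rho/m$. All limits below are taken as $m\to\infty$. Call a bin *good* if the event above holds on it. The function $F$ maps a good bin linearly onto a *cell* $[i\rho,(i+1)\rho]$ with $i$ an integer. Indeed, $F=F_{3l}$ has slope $\pm Hm$ there, and its values at multiples of $2^{-3l}$ lie in $1+H2^{-3l}\mathbb Z\subset\rho\mathbb Z$.

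2. *The link.* Let $\Gamma_m$ be the union of these cells. The function $F_{2l}$ takes at most $2^l$ values on $\{M_l=0\}$, so $\Gamma_m$ has measure at most $2^l\cdot H2^{-2l}$. The sets from all later stages thus have total measure at most $2H/N=o(\rho)$.

At a point lying in a finite, nonzero number of the sets $\Gamma_m$, use the last such set, and put $\chi'=1/2$ on the left half of the cell and $\chi'=3/2$ on the right half. Elsewhere put $\chi'=1$. Then $\chi$ is the identity on the negative axis, and on a cell of $\Gamma_m$ with midpoint $v$,
$$
\chi(v+\theta)=\chi(v)+\theta+|\theta|/2+o(\rho),\qquad|\theta|\le\rho/2 .
$$
The mean of $|\theta|/2$ over this range is $\rho/8$. Hence, uniformly over good bins and with $v=\pi F$,
$$
\pi\chi(r)=\begin{cases}\chi(v+\rho/12)+o(\rho)&\text{if }z=1,\\ \chi(-v)+o(\rho)&\text{if }z=-1.\end{cases} \tag{4.3}
$$

3. *The gain from including $X$.* For $u$ in a sieve, let $Q(u)=\|\chi(u)-\chi(r)\|^2$. By orthogonality,
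$$
Q(u)=Q_0+\|\chi(u)-\pi\chi(r)\|^2,\qquad Q_0=\|\chi(r)-\pi\chi(r)\|^2 .
$$
Here $Q_0=O(\rho^2)$, because $f$ varies by at most $2\rho$ on any bin.

A function $u\in S_\emptyset$ has the form $\theta z$ on each bin, and $\theta$ is at distance at least $\rho/24$ from one of $v$ and $v+\rho/12$. For large $m$, (4.3) therefore gives $Q(u)\ge Q_0+10^{-4}\rho^2$. Now consider
$$
u^*=(\pi F+\rho/24)z+\rho x/24\in S_{\{1\}}.
$$
For large $m$, the difference $\chi(u^*)-\pi\chi(r)$ is $O(\eta\rho)$ on good bins and $O(\rho)$ on the others. Thus $Q(u^*)\le Q_0+O(\eta)\rho^2$.

4. *The selection.* Lemma 1 gives $K(u)=\frac12\eta^3(1+O(\eta))Q(u)$, and $\|u-r\|^2\le4Q(u)$. By Lemma 2, $R_n(\eta^4)=o_P(\rho^2)$, since $N/n=o(\rho^2)$. By (4.2), the variance of $\gamma_n(u^*)-\gamma_n(r)$ is at most $\sigma^2\|u^*-r\|^2/n=o(\rho^4)$. Consequently
$$
\inf_{u\in S_\emptyset}\gamma_n(u)-\gamma_n(u^*)\ge\tfrac12\eta^3\{10^{-4}-O(\eta)\}\rho^2-o_P(\rho^2).
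$$
Including $X$ increases the penalty by $\lambda_n=12C_0(\log2)\rho^2/(\eta H^2)$. Choose $\eta$ so small that the term in braces is positive. Then choose $H$ so large that $\lambda_n$ is less than half the leading term on the right. Along these sample sizes $P(\hat I=\{1\})\to1$, whereas $I_0=\emptyset$. ∎
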